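\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathrm{E}}\nolimits}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}

\title{Soft Margin Support Vector Machines \\ Need Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that the slack variables of a soft margin Support Vector Machine
cannot be traded for extra constraints.
For every $\gamma>0$ there are $n$ training vectors in $\{0,1\}^d$, with
$d\le n^\gamma$, such that any linear description of their loss has at least
$n^{1/3-\gamma}$ variables or $2^{n^{\Omega(1)}}$ constraints,
even if relative error $1/n^2$ is allowed.
For the zonotopes of the dual problem we obtain the bound $n^{1-\gamma}$.
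We also show that for any fixed relative error the loss can be described with
a number of variables polynomial in $d$ and $\log n$.
\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) chooses a hyperplane to divide $n$ labeled
{\it training vectors\/} in $\R^d$.
When the two classes can be separated, the {\it maximum margin\/} hyperplane
solves a quadratic program (QP) with $d+1$ variables and one constraint per
training vector.
The {\it soft margin\/} SVM~\cite{CV} lets vectors violate their constraints,
and charges for the total violation, called the {\it hinge loss\/}.
Its QP measures each violation with a separate slack variable, and so has
$n+d+1$ variables.
The difference matters when $n$ is much larger than $d$.
The optimum of a program with few variables is determined by few constraints,
and the random sampling algorithms of computational
geometry~\cite{Clarkson,MSW} depend on this fact.

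Bern and Eppstein~\cite{BE} took up the question of whether the jump from $d$
to $n+d$ variables is necessary.
They viewed the dual problem as optimization over {\it zonotopes\/}, or
Minkowski sums of segments, and used the ellipsoid method to train a soft
margin SVM in time near linear in $n$ and polynomial in $d$ and the input
precision.
Other methods give linear time in fixed dimension~\cite{MT}, and nearly linear
time for the closely related $\ell_1$ regression problem on tall dense
inputs~\cite{vdB}.
These results remove the cost of the extra variables, but none of them
produces a smaller program.
They leave open whether the soft margin, like the maximum margin, can be
written as a program of polynomial size with few variables.

This is a question about {\it extended formulations\/}, which describe a
polyhedron as the projection of another one; see Kaibel~\cite{Kaibel} for a
survey.
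Large savings are sometimes possible.
The permutahedron is a zonotope with $\binom d2$ generators, yet
$O(d\log d)$ variables and constraints describe it~\cite{Goemans}, and the
Euclidean norm can be described to relative error $\epsilon$ with
$O(d\log(1/\epsilon))$ of each~\cite{BN}.
The lower bounds that follow Yannakakis~\cite{Yannakakis}, such
as~\cite{CLRS,FMPTW,Rothvoss}, count constraints, and the hinge loss needs
only about $2n$ of those.
The closest earlier result that we know is due to Conforti, Di Summa, and
Faenza~\cite{CDF}, who showed that a polynomial-size formulation for the convex
hull of two polytopes may need a number of extra variables linear in the
dimension.
Our question calls for a bound that exceeds every polynomial in the dimension.

In this paper we prove such a bound.
We give training sets of zero-one vectors, with $d$ an arbitrarily small power
of $n$, whose hinge loss needs almost $n^{1/3}$ variables unless the number of
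constraints is exponential in a power of $n$ (Theorem~\ref{main}).
Thus the algorithm of Bern and Eppstein has no counterpart among formulations.
The bound survives a relative error of $1/n^2$, and extends to programs with
arbitrary convex quadratic objectives.
We do not know whether $1/3$ is the right exponent, but for the zonotopes of
the dual problem we obtain the nearly optimal bound $n^{1-\gamma}$
(Theorem~\ref{dual}).
Finally we show that the variables are needed only for high accuracy.
For any fixed relative error, the hinge loss of every training set has a
formulation with a number of variables polynomial in $d$ and $\log n$, and a
number of constraints near linear in $n$ (Theorem~\ref{upper}).

\section{Formulations of the Soft Margin}

The training vectors are $x_1,\dots,x_n\in\R^d$, with labels $y_i=\pm1$.
Writing $a_+$ for $\max(a,0)$, the hinge loss of the classifier $(w,b)$ is
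$$
\Lambda(w,b)=\sum_{i=1}^n\bigl(1-y_i(w\cdot x_i+b)\bigr)_+ ,
$$
and the $C$-SVM minimizes $\Vert w\Vert^2+C\Lambda(w,b)$.
The usual QP minimizes $\Vert w\Vert^2+Ct$ subject to
\begin{equation}\label{usual}
t\ge\sum_i\xi_i,\qquad \xi_i\ge0,\qquad \xi_i\ge 1-y_i(w\cdot x_i+b).
\end{equation}

More generally, let $Q\subseteq\R^k$ be a polyhedron given by $N$ linear
inequalities, whose $k$ {\it variables\/} include $t$, $b$, and the
coordinates of $w$.
We call $Q$ a {\it formulation with error\/} $\epsilon$ if
$t\ge\Lambda(w,b)$ throughout $Q$, and every $(w,b)$ extends to a point of $Q$
with $t\le(1+\epsilon)\Lambda(w,b)$.
Thus~(\ref{usual}) is a formulation with error $0$.
The coefficients may be arbitrary real numbers, depending on the training set
in any way.
We ask for the whole loss function because a program that only had to have the
right optimum could simply state the answer.
A formulation can replace~(\ref{usual}) for any $C$, with any regularizer or
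side constraints.

Two natural counting arguments fail here.
A projection of $Q$ can have on the order of $N^{\Theta(k)}$ facets, whereas
$\Lambda$ has only $n^{O(d)}$ linear pieces, so counting facets gives no more
than $k=\Omega(d)$.
Counting parameters gives nothing, since $n$ constraints can already list the
training set.
We shall instead study which constraints are used to derive the valid
inequalities of $Q$.

\begin{lemma}\label{terms}
Let $Q\subseteq\R^k$ be nonempty and defined by affine inequalities
$g_1,\dots,g_N\ge0$, and let $g_0=1$.
Every affine function that is nonnegative on $Q$ is a sum of at most $k+1$
{\em terms}, each a positive multiple of a different $g_j$.
\end{lemma}

\begin{proof}
By the affine form of Farkas' lemma~\cite{Schrijver}, the function lies in the
cone generated by $g_0,\dots,g_N$.
Apply Carath\'eodory's theorem in the $(k+1)$-dimensional space of affine
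functions.
\end{proof}

\section{Masks and Zonotopes}

Let $V$ be a set of $M$ {\it positions\/}.
Our main tool is a random linear function, in a space of dimension much smaller
than $M$, that vanishes at few positions but almost surely vanishes somewhere
in any given large set.
Squares of linear functions are also the source of the lower bound of Fiorini
et al.~\cite{FMPTW}, and the set systems that we build from polynomials are the
designs of Nisan and Wigderson~\cite{NW}.

\begin{lemma}\label{mask}
Fix an integer $\kappa\ge1$.
There are vectors $\phi(p)\in\{0,1\}^D$ for $p\in V$, with
$D=O(M^{1/\kappa})$, that have the following property.
Choose a {\em mask} $\tau\in\{-1,1\}^D$ uniformly at random, and call $p$
{\em hidden} if $\tau\cdot\phi(p)=0$ and {\em visible} otherwise.
Then each position is hidden with probability at most $\kappa^{-1/2}$, and any
set of more than $\ell\ge1$ positions is entirely visible with probability at
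most
$$
\eta(\ell)=\exp\bigl(-4^{-\kappa}\ell^{1/(2\kappa)}/(2\kappa)\bigr).
$$
\end{lemma}

\begin{proof}
Take a finite field of size $O(M^{1/\kappa})$ with at least
$\max(2\kappa,M^{1/\kappa})$ elements.
Give each position its own polynomial of degree less than $\kappa$, and let
$\phi(p)$ be the indicator vector of its graph over $2\kappa$ fixed arguments.
These graphs have $2\kappa$ elements each, and any two share fewer than
$\kappa$.
A position is hidden with probability
$\binom{2\kappa}{\kappa}4^{-\kappa}\le\kappa^{-1/2}$.

The sunflower lemma~\cite{ER} states that among more than $\rho!\,(s-1)^\rho$
sets of size $\rho$ there are $s$ that share a common core and are otherwise
disjoint.
So among more than $\ell$ graphs we find such a family with
$s=\lceil\ell^{1/(2\kappa)}/(2\kappa)\rceil$.
Its core has fewer than $\kappa$ elements (take it empty if $s=1$).
Fix the signs of $\tau$ on the core.
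The remaining signs of each graph can be chosen to make its total zero, and
this happens with probability at least $4^{-\kappa}$, independently for the $s$
graphs.
\end{proof}

Masks quickly settle the question for the dual problem.
There one optimizes over convex hulls, reduced convex hulls, or the zonotope
$Z=\{\,\sum_i\alpha_ix_i \mid 0\le\alpha_i\le1\,\}$, using one multiplier
$\alpha_i$ per training vector.

\begin{theorem}\label{dual}
For every $\gamma>0$ there is a $\delta>0$ such that, for all large $n$, some
$n$ points in $\{0,1\}^d$ with $d\le n^\gamma$ have the following property.
Any polyhedron with at most $2^{n^\delta}$ constraints that maps affinely onto
their convex hull, or onto their zonotope, has at least $n^{1-\gamma}$
variables.
\end{theorem}

\begin{proof}
Use Lemma~\ref{mask} with $M=n$, $\kappa>\max(9,2/\gamma)$, and
$\ell=n^{\gamma/2}$, and let $x_p=\phi(p)\otimes\phi(p)$.
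Choose a preimage $z_p$ of each $x_p$ in the polyhedron $Q$.
For each mask $\tau$, the linear function $x\mapsto(\tau\otimes\tau)\cdot x$
takes the value $(\tau\cdot\phi(p))^2$ at $x_p$.
It therefore pulls back to a nonnegative function on $Q$, which we split into
terms by Lemma~\ref{terms}.

Let $J_j=\{\,p \mid g_j(z_p)>0\,\}$.
The positions visible to $\tau$ are exactly the union of the sets $J_j$ over
the constraints $g_j$ that $\tau$ uses.
If $|J_j|>\ell$, then $g_j$ is used with probability at most $\eta(\ell)$.
For small enough $\delta$ we have $(N+1)\eta(\ell)=o(1)$, so almost every mask
uses no such constraint.
By Markov's inequality, at least a third of the masks leave half of the
positions visible.
A mask with both properties shows that $(k+1)\ell\ge n/2$.
\end{proof}

The reduced convex hull restricts each multiplier to be at most $\mu$.
If we repeat every point $\lceil1/\mu\rceil$ times it becomes the ordinary
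convex hull, so the theorem applies to it as well.

The proof just given does not distinguish soft margins from hard ones, and in
the maximum margin case one escapes it by returning to the primal problem.
The next two sections show that the soft margin has no such escape.

\section{Stability Under Masks}

We identify strings $u\in\{0,1\}^V$ with subsets of $V$, and write $u\oplus Y$
for the result of flipping the positions in $Y$.
For a set $U$ of strings, $\Pr(U)$ is its probability under the uniform
distribution.
Given a sequence $T$ of masks, a position is visible if it is visible to every
mask in $T$, and the {\it closure\/} $U^T$ consists of the strings that agree
with some member of $U$ at all visible positions.

Fix an integer $R\ge1$.
A set $W\subseteq V$ is a {\it guard\/} for $u\in U$ if $u\oplus Y\in U^T$
whenever $|Y|\le R$ and $Y\cap W=\emptyset$.
We shall prove that nearly all members of $U$ have small guards, unless $U$ is
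tiny.
For example, if $U$ is defined by the parity of a few positions, then those
positions form a guard.
If it is defined by the parity of many positions, then one of them is almost
surely hidden, and the empty set is a guard.

We use the Fourier expansion on the cube~\cite{ODonnell}, and in this section
$\Vert h\Vert_p$ means $(\E|h(u)|^p)^{1/p}$.
Let $D_ph(u)=(h(u)-h(u\oplus\{p\}))/2$.
This operator keeps the Fourier characters that involve $p$ and annihilates the
others.
Define
$$
D_J=\prod_{p\in J}D_p,\qquad
S_ih(u)=\Bigl(\,\sum_{|J|=i}(D_Jh(u))^2\Bigr)^{1/2}.
$$
The next lemma is an inequality of Bernstein--Markov type.
Its first step is a known argument; see Filmus et al.~\cite{FHKL} and Eskenazis
and Ivanisvili~\cite{EI}.

\begin{lemma}\label{square}
If $h$ has degree at most $\ell$, then
$\Vert S_ih\Vert_1\le(6\ell^2)^i\,\Vert h\Vert_1$.
\end{lemma}

\begin{proof}
For $V'\subseteq V$ and $0\le x\le2$, the operator
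$N_x=\prod_{p\in V'}(1-xD_p)$ averages over random flips, so it does not
increase the $1$-norm.
Let $\sigma(u)$ be the sign of $\sum_{p\in V'}D_ph(u)$.
Then $\E[\sigma N_xh]$ is a polynomial in $x$ of degree at most $\ell$, bounded
by $\Vert h\Vert_1$ on $[0,2]$.
By A.~A. Markov's inequality for polynomials, its derivative at $0$ is at most
$\ell^2\Vert h\Vert_1$ in absolute value.
That is, $\Vert\sum_{p\in V'}D_ph\Vert_1\le\ell^2\Vert h\Vert_1$.
Hence for any sign vector $e$, the operator $\Delta_e=\sum_pe_pD_p$ multiplies
the $1$-norm of a function of degree at most $\ell$ by at most $2\ell^2$.
It does not increase the degree.

Now take $i$ independent random sign vectors.
For fixed $u$, the value $F=\Delta_{e^1}\cdots\Delta_{e^i}h(u)$ is a
multilinear polynomial of degree at most $i$ in the signs, and its coefficients
include every $D_Jh(u)$ with $|J|=i$.
So $S_ih(u)\le\Vert F\Vert_2$.
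Bonami's inequality $\Vert F\Vert_4\le3^{i/2}\Vert F\Vert_2$
(see~\cite{ODonnell}, chapter 9) and H\"older's inequality give
$\Vert F\Vert_2\le3^i\Vert F\Vert_1$.
Averaging over $u$ completes the proof.
\end{proof}

\begin{lemma}\label{guard}
Fix $\kappa$, $R$, and $\alpha>0$, and let $M^\alpha\le A\le M$.
Let $T$ consist of $R$ independent random masks, and let $u$ be a uniform
random string.
For every $U$, the probability that $u$ belongs to $U$ and has no guard of size
at most $R9^RA$ is at most
$$
O(A^{-R/4})\Pr(U)+\exp(-M^{\Omega(1)}).
$$
The implied constants depend only on $\kappa$, $R$, and $\alpha$.
\end{lemma}

\begin{proof}
First consider a single mask.
Let $h(u)$ be the conditional probability of $U$ given the visible part of $u$.
Thus $h$ is positive exactly on the closure of $U$.
Let $S=S_1h+\dots+S_Rh$.

Suppose that $u\in U$ and $S(u)\le\sqrt A\,h(u)$.
At most $9^RA$ sets $J$ with $1\le|J|\le R$ can satisfy
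$|D_Jh(u)|>3^{-R}h(u)$; let $W$ be their union.
If $|Y|\le R$ and $Y$ avoids $W$, then
$$
h(u\oplus Y)=\sum_{J\subseteq Y}(-2)^{|J|}D_Jh(u)
\ \ge\ h(u)-(3^R-1)3^{-R}h(u)\ >\ 0 .
$$
So $W$ is a guard of the required size.
The event $S>\sqrt A\,h$ depends only on the visible positions, and hence its
intersection with $U$ has probability
$\E[\,h\cdot{\bf 1}\{S>\sqrt A\,h\}\,]\le\Vert S\Vert_1/\sqrt A$.

To bound $\Vert S\Vert_1$, put $\ell=\lfloor A^{1/(8R)}\rfloor$ and write
$h=h_0+h_1$, where $h_0$ is the part of degree at most $\ell$.
The Fourier expansion of $h$ is that of the indicator of $U$, with every
character that involves a hidden position deleted.
By Parseval's identity and Lemma~\ref{mask}, the mean of $\Vert h_1\Vert_2^2$
over masks is at most $\eta(\ell)$, so the mean of $\Vert h_1\Vert_1$ is at
most $\sqrt{\eta(\ell)}$.
Lemma~\ref{square} and the triangle inequality give
$$
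\Vert S_ih\Vert_1\le(6\ell^2)^i\bigl(\Pr(U)+\Vert h_1\Vert_1\bigr)
+M^i\Vert h_1\Vert_1 .
$$
Since $\ell^{2R}\le A^{1/4}$, the members of $U$ that get no small guard from
one mask have expected probability at most
$O(A^{-1/4})\Pr(U)+\exp(-M^{\Omega(1)})$.

Now let $U_0=U$, and let $U_i$ consist of the members of $U_{i-1}$ that have no
small guard with respect to $U_{i-1}$ and the $i$-th mask alone.
This mask is independent of $U_{i-1}$, so $R$ applications of the one-mask
estimate bound the mean of $\Pr(U_R)$ as claimed.
Each member of $U\setminus U_R$ has a small guard with respect to a subset of
$U$ and one of the masks.
It remains a guard with respect to $U$ and $T$, because enlarging the set and
hiding more positions can only enlarge the closure.
\end{proof}

\section{The Lower Bound}

Our plan is to plant many overlapping copies of a random set system $\cH$ in
the training set, and to show that a formulation with few variables compresses
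$\cH$.
The formulation itself is far too long to write down.
But by Lemma~\ref{guard}, the constraints that matter for a typical copy of
$\cH$ fall into a few groups, and each group can be summarized by about $k^2$
numbers.
The plan combines Ne\v{c}iporuk's method of restricting and
counting~\cite{Nechiporuk} with an idea of Chan et al.~\cite{CLRS}, that a
constraint can depend on only a few positions of a randomly planted instance.

Given $\gamma$, fix an integer $r>\max(2,1/\gamma)$, and set
$$
B=2r^2,\qquad R=2B,\qquad \kappa=(10RB)^2 .
$$
Implied constants may depend on $r$, and $n$ is assumed to be large.
Let $A$ be the largest power of two with $A^{3r^2}\le n$, and let $q=A^r$.
Then $n=\Theta(q^{3r})$ and $A^B=q^{2r}$.

Choose a set $I$ of $A$ elements of the field $\F_q$.
The positions are $V=I\times\F_q$, so $M=Aq$.
For $X\subseteq I$ and a polynomial $\pi$ over $\F_q$ of degree less than $r$,
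write $X_\pi=\{\,(i,\pi(i))\mid i\in X\,\}$.
Let $\cX$ be the family of all $B$-element subsets of $I$.
The {\it edges\/} of a subfamily $\cH\subseteq\cX$ are the sets $X_\pi$ with
$X\in\cH$ and $\pi$ arbitrary.
There are fewer than $q^{3r}\le n$ of them.

Each edge $e$, with its positions taken in a fixed order, gives a negatively
labeled training vector
$$
x_e=\Bigl(\,\bigotimes_{p\in e}\phi(p)^{\otimes2R}\Bigr)\otimes({\bf 1}_e,1),
$$
where ${\bf 1}_e\in\{0,1\}^V$ is the indicator vector of $e$.
These are zero-one vectors of dimension $d=O(M^{1+2RB/\kappa})\le q^2$.
We bring the total to $n$ with positively labeled copies of the origin.
Then $\Lambda(w,-1)$ differs by a constant, at most $2n$, from
$$
f(w)=\sum_e(w\cdot x_e)_+ .
$$

For masks $T=(\tau_1,\dots,\tau_R)$ and a string $u$, let $u^T$ be $u$ with its
hidden positions set to zero, and define the {\it test vector\/}
$$
w(T,u)=\bigl(\tau_1^{\otimes2}\otimes\dots\otimes\tau_R^{\otimes2}
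\bigr)^{\otimes B}\otimes(u^T,1-B).
$$
It does not depend on $\cH$ or on the hidden positions of $u$.
Let $T(e)=\prod_{p\in e}\prod_i(\tau_i\cdot\phi(p))^2$, a nonnegative integer
of size $O(1)$ that vanishes exactly when $e$ has a hidden position.
Then $w(T,u)\cdot x_e=T(e)\,(|u\cap e|+1-B)$.
So if we put $v_u=\sum_{e\subseteq u}x_e$, we have
\begin{equation}\label{tight}
f(w(T,u))=\sum_{e\subseteq u}T(e)=v_u\cdot w(T,u),
\qquad\hbox{while}\quad f(w)\ge v_u\cdot w\ \hbox{ for all } w .
\end{equation}

Let $\theta=n^{-3/4}$.
A polyhedron $Q$ whose variables include $w$ and $t$ {\it fits\/} $\cH$ if
$t\ge f(w)$ on $Q$, and each test vector $w$ has a {\it lift\/}, meaning a
point of $Q$ that extends $w$ and has $t\le f(w)+\theta$.
We call $Q$ {\it small\/} if it has $k\le q^{r-2}$ variables and
$N\le2^{2n^\delta}$ constraints.
Here $\delta>0$ is chosen so that $2^{2n^\delta}\log n$ times the last term in
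Lemma~\ref{guard} tends to zero.

Suppose that a small $Q$ fits $\cH$.
Fix one lift for each test vector, and put $K=k+1\le n^{1/3}$.
For each string $u$, use Lemma~\ref{terms} to write $t-v_u\cdot w$ as a sum of
at most $K$ functions, the {\it terms of\/} $u$.
Terms are nonnegative at all lifts, and their sum there is $O(n)$, so each is
at most $n^2$.
By~(\ref{tight}), each term of $u$ is at most $\theta$ at the lift of $w(T,u)$,
for every $T$.

\begin{lemma}\label{local}
If a small polyhedron fits $\cH$, then there are $T$, $u_0$, and $\pi$ with the
following property.
Let $w_X=w(T,u_0\oplus X_\pi)$, and let $z_X$ be its lift.
At least four fifths of the sets $X\in\cX$ are {\em good}, meaning that
$T(X_\pi)\ne0$, and that for every term $g$ of $u_0\oplus X_\pi$ there is a set
$J\subseteq I$ with $|J|<r$ such that
$$
0\le g(z_{X'})\le2\theta\quad\hbox{for all $X'\in\cX$ with }X'\cap J=X\cap J .
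$$
\end{lemma}

\begin{proof}
The {\it height\/} of a term is its maximum over all lifts.
A term of height at most $\theta$ satisfies the condition with $J=\emptyset$.
Any other term has a {\it type\/} $(j,i)$, meaning that it is a multiple of
$g_j$ with height in $(2^{i-1}\theta,2^i\theta]$.
There are $O(N\log n)$ types, and terms of the same type differ by a factor of
at most two.
Let $U_{j,i}$ be the set of strings that have a term of type $(j,i)$, so that
$\sum_{j,i}\Pr(U_{j,i})\le K$.

If $u'$ lies in the closure $U_{j,i}^T$, then $w(T,u')=w(T,u'')$ for some
$u''\in U_{j,i}$.
Hence every term of type $(j,i)$ is at most $2\theta$ at the lift of $w(T,u')$.

Choose $T$, $u$, $\pi$, and $X\in\cX$ independently and uniformly.
Apply Lemma~\ref{guard} to each $U_{j,i}$, noting that $A^{-R/4}=q^{-r}$.
Except with probability $O(Kq^{-r})+o(1)=o(1)$, the string $u$ has a guard of
size $O(A)$ for every $U_{j,i}$ containing it.
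We select these guards as functions of $T$ and $u$ alone.
Any $r$ distinct positions lie in $I_\pi$ with probability at most $q^{-r}$.
So the probability that one of the guards has $r$ or more positions in $I_\pi$
is $O(KA^rq^{-r})=O(1/q)$.
Finally, $T(X_\pi)=0$ with probability at most $RB\kappa^{-1/2}=1/10$.

Suppose that none of these three failures occurs, and put $u_0=u\oplus X_\pi$.
For a term $g$ of $u$ whose type has guard $W$, let
$J=\{\,i\mid(i,\pi(i))\in W\,\}$.
If $X'\cap J=X\cap J$, then $u_0\oplus X'_\pi$ differs from $u$ in at most
$2B=R$ positions, none of them in $W$.
It therefore lies in the closure, and $g(z_{X'})\le2\theta$.
So $X$ is good for $(T,u_0,\pi)$ with probability at least $4/5$.
Since $X$ is independent of $(T,u_0,\pi)$, some value of this triple has the
required property.
\end{proof}

Any finite set of vectors in $\R^K$ contains a basis of its span in which every
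vector of the set has all its coefficients in $[-1,1]$.
(Take a basis of maximum volume and apply Cramer's rule.)
We call this a {\it bounded basis\/}.
Rothvo\ss~\cite{Rothvoss} used such bases to round an entire formulation; we
use them to round a small summary of one.

\begin{lemma}\label{count}
For almost every $\cH\subseteq\cX$, no small polyhedron fits $\cH$.
\end{lemma}

\begin{proof}
Suppose that a small polyhedron fits $\cH$, and take $T$, $u_0$, and $\pi$ from
Lemma~\ref{local}.
We shall write a record of $o(A^B)$ bits from which we can tell, for every good
$X$, whether $X\in\cH$.

By~(\ref{tight}), $f(w_X)$ is a multilinear polynomial of degree at most $B$ in
the indicator vector of $X$, with integer coefficients of size $O(n)$.
An edge contributes to degree $B$ only if it lies within $I_\pi$.
Because $B\ge r$, such an edge is $X'_\pi$ for some $X'\in\cH$.
So for $X\in\cX$,
\begin{equation}\label{top}
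f(w_X)=G(X)\pm T(X_\pi)\cdot{\bf 1}\{X\in\cH\},
\end{equation}
where $G$ is the part of degree less than $B$.

Append a coordinate $1$ to each lift, so that terms become linear functions on
$\R^K$.
Choose a bounded basis $z_{X_1},\dots,z_{X_m}$ for all of the $z_X$, and let
$c(X)\in[-1,1]^m$ be the coefficients of $z_X$.
For each pair $J'\subseteq J\subseteq I$ with $|J|<r$, choose also a bounded
basis for the lifts $z_X$ with $X\cap J=J'$.
There are $O(q)$ such pairs.
The record contains
\begin{itemize}
\item $T$, $u_0$, $\pi$, and the coefficients of $G$;
\item the sets $X_1,\dots,X_m$ and the integers $f(w_{X_i})$; and
\item for each pair $(J,J')$, the vectors $c(X)$ of the members of its bounded
basis, with entries rounded to multiples of $n^{-4}$.
\end{itemize}
Its length is $O(M+A^{B-1}\log n+qK^2\log n)=o(A^B)$ bits.

Given the record and a set $X$, choose by any fixed rule a vector
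$c\in[-1,1]^m$ that satisfies two conditions.
First, $\sum_ic_iw_{X_i}=w_X$.
Second, for every $J$ with $|J|<r$, some combination of the recorded vectors
for $(J,X\cap J)$, with coefficients in $[-1,1]$, is within $Kn^{-4}$ of $c$ in
every entry.
Both conditions refer only to the record, and $c(X)$ satisfies them, so a
choice exists.
Let $z=\sum_ic_iz_{X_i}$.

Assume that $X$ is good.
Let $g$ be a term of $u=u_0\oplus X_\pi$, and let $J$ be its set from
Lemma~\ref{local}.
By the second condition, $z$ is a combination of at most $K$ lifts $z_{X'}$
with $X'\cap J=X\cap J$, with coefficients in $[-1,1]$, plus a combination of
the $z_{X_i}$ with coefficients at most $2Kn^{-4}$ in absolute value.
Hence $|g(z)|\le2K\theta+2K^2n^{-2}$.
By the first condition, the $w$-part of $z$ is $w_X$.
Summing over the terms of $u$ and using~(\ref{tight}), we see that the
$t$-coordinate of $z$ is within $2K^2\theta+2K^3n^{-2}=o(1)$ of $f(w_X)$.
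It is also within $K\theta=o(1)$ of $\sum_ic_if(w_{X_i})$.
So we obtain $f(w_X)$ by rounding the last sum to the nearest integer, and
by~(\ref{top}) this integer differs from $G(X)$ exactly when $X\in\cH$.

Applying this test to every $X$, each record determines one subfamily of $\cX$,
and the record of $\cH$ determines one that agrees with $\cH$ on at least four
fifths of $\cX$.
A uniformly random $\cH$ agrees so well with a fixed subfamily with probability
$\exp(-\Omega(A^B))$, by Chernoff's bound.
There are only $2^{o(A^B)}$ records.
\end{proof}

\begin{theorem}\label{main}
For every $\gamma>0$ there is a $\delta>0$ such that, for all large $n$, some
$n$ labeled vectors in $\{0,1\}^d$ with $d\le n^\gamma$ have the following
property.
Every formulation of their hinge loss with error at most $1/n^2$ has more than
$n^{1/3-\gamma}$ variables or more than $2^{n^\delta}$ constraints.
\end{theorem}

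\begin{proof}
Use the training set of a family $\cH$ from Lemma~\ref{count}.
We have $d\le q^2\le n^\gamma$.
Given a formulation, substitute $b=-1$ and shift $t$ by the constant
$\Lambda(w,-1)-f(w)$.
The loss at a test vector is $O(n)$, so the additive error there is
$O(1/n)\le\theta$, and the resulting polyhedron fits $\cH$.
Hence it is not small.
Finally, $q^{r-2}=\Theta(n^{1/3-2/(3r)})$ exceeds $n^{1/3-\gamma}$ by a power
of $n$.
\end{proof}

One might hope to save variables by letting the quadratic part of the objective
do some of the work.
At least for large $C$, this does not help.

\begin{corollary}\label{qp}
For the same training sets and any $C\ge n^2$, consider a convex QP whose
optimal value, for each fixed $(w,b)$, is $\Vert w\Vert^2+C\Lambda(w,b)$.
It has more than $n^{1/3-\gamma}$ variables or more than $2^{n^\delta}$
constraints.
\end{corollary}

\begin{proof}
Substitute $b=-1$, divide the objective by $C$, and subtract a constant.
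We get a convex quadratic $F$ with $F\ge f(w)\ge0$ on the feasible region.
Test vectors have $\Vert w\Vert^2=O(d)$, so each extends to a feasible point
$z$ with $F(z)\le f(w)+\theta/2$.
Fix one such point $z_0$, and write $F(z)=F_0(z)+\Vert y\Vert^2$, where $F_0$
is affine and $y\in\R^k$ is linear in $z-z_0$.
The midpoint of $z$ and $z_0$ is feasible and has value
$(F(z)+F(z_0))/2-\Vert y\Vert^2/4\ge0$, so $\Vert y\Vert^2=O(n)$ at each of the
chosen points.

The inequality $\Vert y\Vert^2\le s$ is equivalent to
$\Vert(2y,s-1)\Vert\le s+1$.
Ben-Tal and Nemirovski~\cite{BN} give a linear system, with $O(k\log n)$
variables and constraints, that implies this inequality and is satisfiable
whenever $(1+n^{-4})\Vert(2y,s-1)\Vert\le s+1$.
The latter holds at each chosen point with $s=\Vert y\Vert^2+\theta/2$.
Adding this system and the equation $t=F_0(z)+s$ gives a polyhedron that fits
$\cH$.
If the QP violated the corollary, this polyhedron would be small.
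\end{proof}

Theorem~\ref{main} applies equally to the version of the soft margin with two
independent offsets~\cite{BE}, whose loss restricts to $\Lambda$.
It also applies to the $\ell_1$ regression loss
$\sum_e|w\cdot x_e|=2f(w)-\sum_ew\cdot x_e$, by a linear change of the variable
$t$.

\section{Approximate Formulations}

We now show that few variables suffice when the error is a constant.
For the $\ell_1$ loss one can simply keep a small weighted subset of the
data~\cite{Talagrand}.
One-sided losses have no such subsets in general, as Munteanu et
al.~\cite{MSSW} showed for logistic regression.
Indeed, if the training vectors have the same label and are in convex position,
then any one of them can be the only vector with positive hinge loss, and none
can be dropped.

So we keep all of the vectors and let them share slack variables.
A shared variable measures a maximum rather than a sum.
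But a sum can be estimated from maxima of randomly scaled values, as is
familiar from sketching algorithms~\cite{Andoni,Cohen}.
Let $E_{ji}$ be independent exponential random variables of mean $1$.
For a nonnegative vector $z\in\R^n$, write $|z|=\sum_iz_i$ and
$$
\Phi(z)=\frac1{m\ln m}\sum_{j=1}^m\ \max_i\frac{z_i}{E_{ji}} .
$$

\begin{lemma}\label{sketch}
Let $0<\beta\le1/10$ and $m\ge e^{9/\beta}$, and fix $z$.
Then $\Phi(z)\le(1+\beta)|z|$ with probability at least $1/2$, and
$\Phi(z)<(1-2\beta)|z|$ with probability at most $\exp(-m^\beta/4)$.
\end{lemma}

\begin{proof}
We may assume that $|z|=1$.
Then $\min_iE_{ji}/z_i$ is exponential with mean $1$, so the $m$ maxima are
independent copies of a variable $Y$ with $\Pr(Y>x)=1-e^{-1/x}$.
This probability lies between $1/(x+1)$ and $1/x$.
By integration, for $H\ge1$ the truncated variable $\min(Y,H)$ has mean between
$\ln H$ and $1+\ln H$, and second moment at most $2H$.

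First take $H=4m$.
With probability at least $3/4$ no copy exceeds $H$.
By Chebyshev's inequality, with probability at least $3/4$ the truncated sum
exceeds its mean by at most $6m$.
When both events occur, the sum is at most $m(\ln m+9)\le(1+\beta)m\ln m$.

Next take $H=m^{1-\beta}$.
A sum of independent nonnegative variables with total second moment $v$ falls
$x$ below its mean with probability at most $\exp(-x^2/(2v))$; this follows
from $e^{-a}\le1-a+a^2/2$ by the usual exponential moment argument.
With $x=m$ and $v\le2mH$, the sum is at least
$(1-\beta)m\ln m-m\ge(1-2\beta)m\ln m$, except with probability
$\exp(-m^\beta/4)$.
\end{proof}

Thus $\Phi$ is almost never much too small, although it may often be too large.
We would like to take the least of several independent estimates.
A minimum of convex functions need not be convex, but because the loss itself
is convex, the convex envelope of the minimum does just as well.
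We describe the envelope by splitting the classifier into parts, as in Balas's
formulation for a union of polyhedra~\cite{Balas}.

\begin{theorem}\label{upper}
For $0<\epsilon\le1$, the hinge loss of any $n\ge2$ training vectors in $\R^d$
has a formulation with error $\epsilon$ that has
$k=(d\log_2(2n/\epsilon))^{O(1/\epsilon)}$ variables and $O(kn)$ constraints.
Each constraint involves at most one training vector.
\end{theorem}

\begin{proof}
Let $a_i=(-y_ix_i,-y_i,1)$, and for $\omega\in\R^{d+2}$ let $z(\omega)$ have
entries $(a_i\cdot\omega)_+$.
Then $\Lambda(w,b)=|z(w,b,1)|$, and $|z(\omega)|$ is subadditive in $\omega$.
Put $\beta=\epsilon/10$ and $h=\lceil n/\beta\rceil$.

If $z(\omega)\ne0$, scale it so that its largest entry is $1$, and round each
entry down to a multiple of $1/h$ to obtain a vector $z^-$.
Let $z^+$ be $z^-$ with $1/h$ added to each entry.
The scaled vector lies between $z^-$ and $z^+$, and $|z^+|\le(1+\beta)|z^-|$.
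The vector $z^-$ is determined by the index $i^*$ of a largest entry, together
with the signs of the $nh$ linear functions $(ha_i-la_{i^*})\cdot\omega$ for
$1\le l\le h$.
An arrangement of $nh$ hyperplanes in $\R^{d+2}$ has $(nh)^{O(d)}$ faces.
So at most $2^{s-2}$ vectors $z^-$ arise, for an integer
$s=O(d\log(2n/\epsilon))$.

Take $s$ independent copies $\Phi_1,\dots,\Phi_s$ of $\Phi$, with
$m=\lceil(e^9s)^{1/\beta}\rceil$.
By Lemma~\ref{sketch}, with probability at least
$1-1/4-s2^{s-2}\exp(-m^\beta/4)\ge1/2$, every $z^+$ satisfies the upper
estimate in some copy, and every $z^-$ satisfies the lower estimate in all
copies.
Assume that this happens, and let $\lambda=(1+\beta)/(1-2\beta)$.
Since each $\Phi_l$ is monotone and positively homogeneous, for every $\omega$
we have
\begin{equation}\label{sandwich}
|z(\omega)|\ \le\ \min_l\lambda\Phi_l(z(\omega))\ \le\
\frac{(1+\beta)^3}{1-2\beta}\,|z(\omega)|\ \le\ (1+\epsilon)|z(\omega)| .
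\end{equation}

Write $E_{lji}$ for the random numbers in copy $l$.
The formulation has extra variables $\omega_l\in\R^{d+2}$ and $\xi_{lj}\ge0$,
and constraints
$$
\sum_l\omega_l=(w,b,1),\qquad
E_{lji}\,\xi_{lj}\ge a_i\cdot\omega_l,\qquad
t\ge\frac{\lambda}{m\ln m}\sum_{l,j}\xi_{lj}.
$$
At any feasible point,
$t\ge\sum_l\lambda\Phi_l(z(\omega_l))\ge\sum_l|z(\omega_l)|\ge\Lambda(w,b)$.
Conversely, given $(w,b)$, set $\omega_l=(w,b,1)$ for a copy that attains the
minimum in~(\ref{sandwich}), and set the other $\omega_l$ to zero.
The least feasible $t$ is then at most $(1+\epsilon)\Lambda(w,b)$.
\end{proof}

The random numbers can be drawn before seeing the data, and one formulation
serves for every $C$.
By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem, the
optimal value of the resulting QP is determined by at most $k$ training
vectors, however many vectors are misclassified.
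So the approximate soft margin has small combinatorial dimension, which is the
condition that Bern and Eppstein identified for applying generalized linear
programming~\cite{MSW} to SVM training.

\section{Discussion and Conclusions}

We have shown that an accurate description of the soft margin needs a number of
variables that grows as a power of $n$, even when the dimension and the
precision are small, and that a rough description does not.
The lower bound concerns formulations and places no limit on the running time
of training algorithms.
The upper bound has too steep a dependence on $\epsilon$ to be practical as it
stands.

The main question left open is the exponent in Theorem~\ref{main}, which lies
between $1/3$ and $1$.
Our proof spends one factor of $k$ on the number of planted copies and two more
on the record.
An argument of this kind seems unable to pass $1/2$, since a single basis of
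$\R^k$ already holds $k^2$ numbers.
We would also like to see an explicit hard training set, and to know what
happens when $d$ is a large constant and the number of constraints is near
linear.

A second question is the dependence on the error.
Theorem~\ref{main} shows that a bound polynomial in $d$ and $\log n$ must grow
at least as about $\epsilon^{-1/6}$, so the hinge loss has no analogue of the
Ben-Tal--Nemirovski approximation.
Theorem~\ref{upper} is exponential in $1/\epsilon$.
Is there a formulation of polynomial size whose number of variables is
polynomial in $d$, $\log n$, and $1/\epsilon$?

\end{document}
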